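# Stretched-exponential accuracy from the iterates of distributed alternating gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed alternating gradient descent solves a convex semi-infinite program over a network. After $K$ rounds each node returns an average of its iterates, with error $O(K^{-1/2})$. We ask whether this rate belongs to the iterates or only to the average. For nondegenerate problems on static or periodic networks, and a generic normalization of the constraint, it belongs to the average. An explicit signed combination of one node's iterates recovers the optimizer with any prescribed polynomial rate when the data are smooth, and with error $O(e^{-c\sqrt K})$ when they are analytic. No additional communication, gradients or constraint maximizations are used. The exponent $\sqrt K$ is optimal among combinations with weights of comparable size. The iteration is discontinuous, and extrapolation succeeds because the inner loops of all nodes eventually follow a periodic schedule.

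## 1. Introduction

A convex semi-infinite program (SIP) minimizes a convex function subject to convex inequalities indexed by a compact set. Aravind, Chatterjee and Cherukuri [1] consider the case in which the objective is split among the nodes of a network and the constraint is known to all of them. In round $k$ of their method, a node averages with its neighbors and takes a subgradient step of order $k^{-1/2}$. It then takes Polyak steps on the most violated constraint until the violation falls below a tolerance, also of order $k^{-1/2}$. The output is a weighted average whose suboptimality and infeasibility are $O(K^{-1/2})$.

The iterates can stay at distance of order $k^{-1/2}$ from the optimizer even for linear data. They might nevertheless determine it much more precisely. This leads to our question: *how accurately can a node locate the optimizer from the iterates it has already produced?*

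Richardson extrapolation is the natural tool, but it requires an expansion of the error in powers of the stepsize. Here the update is discontinuous, and its jumps are as large as the error to be removed. The way forward comes from a particular choice in [1]: the stepsize and the tolerance are proportional. After magnification by $\sqrt k$, the method therefore has a limit with a fixed step and a fixed threshold. This limit resembles a network of integrate-and-fire units, in which the objective pushes each node at constant speed and a Polyak step resets it. Generically the resets become periodic, and the iterates then have an expansion with periodic coefficients.

### 1.1. Related works

The method of [1] descends from the CoMirror algorithm [2] and its semi-infinite version [3], which also have rates of order $K^{-1/2}$. Faster polynomial rates are known for centralized methods under strong convexity [4], or with concavity in the constraint index [5]. Centralized Newton-type methods converge superlinearly near a nondegenerate solution [6], and our nondegeneracy assumptions are the ones customary there. We know of no superpolynomial rate for a distributed first-order method for SIPs.

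Richardson extrapolation has been applied to averaged gradient descent and other algorithms [7], and to linear stochastic approximation at high order [8]. The closest work is [9], which removes the first-order bias of decentralized gradient descent by combining two runs with constant stepsizes. That iteration is smooth and unconstrained. We use a single run of a discontinuous iteration and let the order grow with its length.

Generic periodicity is a familiar property of piecewise contractions. See [10] for integrate-and-fire networks, [11] for switched stochastic matrices, [12, 13] for interval maps and [14] for higher dimensions. Our periodicity argument follows the plan of this literature: show that itineraries have zero entropy, cover the bad parameters, and use the fact that an attractor avoiding the discontinuities is periodic [15]. We prove the version we need, since our branches are not invertible, our switching hyperplanes turn with the parameter, and the algorithm follows the limit system only approximately. The exponentially accurate approximation in Proposition 7 uses Neishtadt's technique of iterating on shrinking complex domains [16].

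### 1.2. Contributions

We keep the iteration of [1] and replace its final average by a linear read-out of order $q$, whose weights depend only on $K$ and $q$. Theorem 9 shows that, for every normalization of the constraint outside a set of Hausdorff dimension zero, the distance from each node's read-out to the optimizer is

- $O(K^{-(q+1)/2})$ for every fixed $q$, if the data are smooth near the optimizer;
- $O(e^{-q})$ uniformly for $q\le c\sqrt K$, if they are analytic there.

Thus $O(\log^2(1/\varepsilon))$ rounds give accuracy $\varepsilon$ on an analytic instance, compared with $O(\varepsilon^{-2})$ in [1]. Proposition 10 shows that weights of total size $e^{O(\sqrt K)}$ cannot improve the exponent $\sqrt K$.

Our hypotheses are stronger than those of [1], and our constants depend on the instance and the run. The results therefore do not conflict with worst-case lower bounds for nonsmooth optimization.

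### 1.3. Organization

Section 2 states the problem and the assumptions. Section 3 defines the read-out and analyzes it. Section 4 works out two examples, one of them the benchmark of [1].

### 1.4. Notation

We write $[V]=\{1,\dots,V\}$ and $\eta_k=k^{-1/2}$. Norms are Euclidean unless indicated, and $\operatorname{proj}_S$ is the projection onto a closed convex set $S$. Bold letters denote stacked vectors, as in $\mathbf x=(x_1,\dots,x_V)$ and $\mathbf 1\otimes x=(x,\dots,x)$. Smooth means $C^\infty$. Positive constants $c,C$ may change from line to line and never depend on $k$ or $K$.

## 2. Problem statement

Consider $V$ nodes that communicate in round $k$ through a nonnegative weight matrix $W^k$.

**Assumption 1** (Periodic network). Each $W^k$ is doubly stochastic with positive diagonal. For some $B\ge1$ we have $W^{k+B}=W^k$ for all $k$, and the union of the graphs of $W^1,\dots,W^B$ is strongly connected.

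The nodes solve
$$
\min_{x\in\mathbb X}\ F(x):=\sum_{i=1}^V F_i(x)\quad\text{subject to}\quad f(x,u)\le0\ \text{ for all }u\in\mathbb U. \tag{1}
$$
Here $\mathbb X\subset\mathbb R^n$ is compact and convex with diameter $D$, and $\mathbb U$ is a compact subset of a Euclidean space. Each $F_i$ is convex on a neighborhood of $\mathbb X$ and is known only to node $i$. The function $f$ is convex in $x$, and $f$ and $\nabla_xf$ are continuous. We denote the feasible set by $\mathbb F$ and assume that some $\bar x\in\mathbb X$ satisfies all the constraints strictly.

**Assumption 2** (Nondegenerate optimizer).

1. Problem (1) has a unique optimizer $x^*$. It is interior to $\mathbb X$, and every $F_i$ is differentiable at $x^*$.
2. The function $f(x^*,\cdot)$ has finitely many zeros $u_1,\dots,u_R$, with $R\ge1$. The vectors $a_r:=\nabla_xf(x^*,u_r)$ are linearly independent.
3. There are $\lambda_r>0$ with $\nabla F(x^*)+\sum_r\lambda_ra_r=0$.

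Assumptions 1 and 2 are in force throughout. We put $\mathbb A:=\operatorname{span}\{a_1,\dots,a_R\}$.

Multiplying each constraint by a positive number does not change (1), and genericity will refer to this freedom. Fix a continuous $\omega:\mathbb U\to\mathbb R$ such that the numbers $\omega_0:=0$ and $\omega_r:=\omega(u_r)$, $r\in[R]$, are distinct. Almost every affine function qualifies, so the $u_r$ need not be known. For $s\in\mathbb R$ define
$$
f_s(x,u):=e^{s\omega(u)}f(x,u).
$$
If $R=1$ one may take $\omega\equiv1$, and then $s$ merely rescales the tolerance.

Choose disjoint compact neighborhoods $\mathbb U_r$ of $u_r$ in $\mathbb U$, and let
$$
\phi_r(x):=e^{-s\omega_r}\max_{u\in\mathbb U_r}f_s(x,u).
$$
The next assumption is used only for the rates.

**Assumption 3** (Regularity near the optimizer). The functions $F_i$ and $\phi_r$ are smooth near $x^*$, and the Hessian of $F+\sum_r\lambda_r\phi_r$ at $x^*$ is positive definite on $\mathbb A^\perp$. We speak of the *analytic case* if these functions are real analytic near $x^*$.

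For smooth or analytic data and $\omega$, the regularity of $\phi_r$ is automatic when $\mathbb U$ is finite. It also follows from the implicit function theorem when each $u_r$ is a nondegenerate maximizer of $f(x^*,\cdot)$, as in the reduction approach of [6]. Since $f(x^*,u_r)=0$, this nondegeneracy does not depend on $s$.

## 3. Alternating gradient descent with an extrapolating read-out

### 3.1. The algorithm

Given integers $K\ge100$ and $1\le q\le\sqrt K$, put
$$
J:=\lceil\sqrt K\rceil,\qquad k_m:=K-m\Big\lfloor\frac K{4q}\Big\rfloor,\qquad
L_m(j):=\prod_{m'\ne m}\frac{\sqrt{k_m-j}}{\sqrt{k_m-j}-\sqrt{k_{m'}-j}},
$$
where $m,m'\in\{0,\dots,q\}$.

**Algorithm 1** (at node $i$, from any $x_i^1\in\mathbb X$). In rounds $k=1,2,\dots$:

1. Set $y_i^k=\sum_jW_{ij}^kx_j^k$.
2. Set $z_i^k=\operatorname{proj}_{\mathbb X}(y_i^k-D\eta_kg_i^k)$ with $g_i^k\in\partial F_i(y_i^k)$, and set $w=z_i^k$.
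3. While $\max_uf_s(w,u)>\eta_{k+1}$, choose a maximizer $u$ and replace $w$ by
$$\operatorname{proj}_{\mathbb X}\Big(w-\frac{f_s(w,u)}{\|\nabla_xf_s(w,u)\|^2}\nabla_xf_s(w,u)\Big).$$
4. Set $x_i^{k+1}=w$.

At horizon $K$, return
$$
\tilde x_i^{K,q}:=\sum_{j=0}^J2^{-J}\binom Jj\sum_{m=0}^qL_m(j)\,x_i^{k_m-j}. \tag{2}
$$

A *run* is an infinite sequence produced by Steps 1–4, with any initial points and any choices of subgradients and maximizers.

**An informal description of the read-out.**

- The inner sum in (2) interpolates $q+1$ iterates by a polynomial in $\eta_k$ and evaluates it at $0$.
- The outer sum is an Euler mean over shifts of the sampling times. It suppresses periodic oscillations without knowing their period.
- Only iterates with $K/2\le k\le K$ are used. The weights are known in advance, so (2) can be accumulated in a single vector.

**Remark** (Relation to the original iteration). In [1] the inner steps are also confined to a ball about $z_i^k$ of radius at least $\eta_k/G_0$, where $G_0$ is a positive lower bound on certain gradient norms. By Lemma 2, this ball has no effect if $G_0$ is chosen small enough. Steps 1–4 are the method of [1], applied to $f_s$, with such a choice.

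### 3.2. Convergence analysis of Algorithm 1

We first show that the inner loops become periodic. We then approximate the iterates by polynomials in $\eta_k$, and finally compute the effect of (2). Let $\Pi_r$ be the orthogonal projection of $\mathbb R^n$ onto $a_r^\perp$.

**Lemma 1** (Products of averages and projections). *Let $T$ be a product of maps on $(\mathbb R^n)^V$, each of which is some $W^k\otimes I$ or applies some $\Pi_r$ to one component. Suppose that all of $W^1,\dots,W^B$ occur, and let*
$$\mathbb E=\{\mathbf 1\otimes v: v\perp a_r\text{ for every }r\text{ that occurs}\}.$$
*Then $T$ is the identity on $\mathbb E$, and it maps $\mathbb E^\perp$ into itself with norm less than one.*

*Proof.* Each factor and its transpose fix $\mathbb E$ pointwise, so $\mathbb E^\perp$ is invariant. Each factor is nonexpansive and fixes any vector whose norm it preserves. For $W^k\otimes I$, this holds because equality in $\sum_i\|\sum_jW_{ij}^kv_j\|^2\le\sum_j\|v_j\|^2$, together with $W_{ii}^k>0$, forces $v_j=v_i$ whenever $W_{ij}^k>0$. A vector whose norm is preserved by $T$ is therefore fixed by every factor. By connectivity it lies in $\mathbb E$. ∎

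The estimates in the next lemma are close to those of [1].

**Lemma 2** (Consensus and convergence). *For each $s$ there are $N$ and $C$ such that every inner loop has at most $N$ steps and its iterates satisfy $\|w-z_i^k\|\le C\eta_k$. Moreover, $\|x_i^k-x_j^k\|=O(\eta_k)$ and $x_i^k\to x^*$.*

*Proof.* Let $\bar f=\max_uf_s(\cdot,u)$, and let $G$ bound $\|\nabla_xf_s\|$. The gradient in Step 3 is nonzero because $\mathbb F\neq\emptyset$. By convexity, an inner step $w\mapsto w^+$ satisfies
$$
\|w^+-x\|^2\le\|w-x\|^2-\eta_{k+1}^2/G^2\qquad\text{for all }x\in\mathbb F. \tag{3}
$$
Every loop therefore terminates, and $\bar f(y_i^k)\le\eta_k$ for $k\ge2$ by convexity. Moving from $y_i^k$ toward $\bar x$ shows that $\operatorname{dist}(y_i^k,\mathbb F)\le D\eta_k/|\bar f(\bar x)|$. Hence $\operatorname{dist}(z_i^k,\mathbb F)\le C\eta_k$ for all $k\ge1$. Taking $x=\operatorname{proj}_{\mathbb F}z_i^k$ in (3) proves the first two claims.

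It follows that $\mathbf x^{k+1}=(W^k\otimes I)\mathbf x^k+O(\eta_k)$. By Lemma 1, every $B$ averaging steps contract the disagreement by a fixed factor, so the disagreement is $O(\eta_k)$.

Let $\hat x^k$ be the network average and $\Theta_k=\sum_i\|x_i^k-x^*\|^2$. The subgradient inequality, (3) and the disagreement bound give
$$
\Theta_{k+1}\le\Theta_k-2D\eta_k\big(F(\hat x^k)-F(x^*)\big)+O(\eta_k^2).
$$
Fix $\varepsilon>0$. All limit points of $\hat x^k$ are feasible and $x^*$ is unique. Thus, for large $k$, $\Theta_k\ge\varepsilon$ implies $\Theta_{k+1}\le\Theta_k-c\eta_k$. Also $\Theta_{k+1}\le\Theta_k+O(\eta_k)$ for all $k$. Since $\sum\eta_k=\infty$, we obtain $\limsup\Theta_k\le\varepsilon$. ∎

For $x$ near $x^*$, every constraint indexed outside $\bigcup_r\mathbb U_r$ holds strictly. In late rounds, each inner step therefore has a *label* $r\in[R]$, defined by $u\in\mathbb U_r$. We give the label $0$ to the decision to leave the loop. The *schedule* of a run lists these labels for every round and node.

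Put $\ell_r(v)=\langle a_r,v\rangle$ for $r\in[R]$, and $\ell_0\equiv1$. Define $\nu(x)\in\mathbb A$ by $\ell_r(\nu(x))=\phi_r(x)$ for $r\in[R]$. The magnified variables are
$$
h_i^k:=\nu(x_i^k)/\eta_k,\qquad v:=\nu(w)/\eta_{k+1}\quad\text{for an inner iterate $w$ of round }k.
$$
Finally, let $p_i:=-D\operatorname{proj}_{\mathbb A}\nabla F_i(x^*)$.

**Lemma 3** (The magnified iteration). *In every run the following hold as $k\to\infty$.*

1. *The inner loop of node $i$ starts at $v=\sum_jW_{ij}^kh_j^k+p_i+o(1)$. A step with label $r$ replaces $v$ by $\Pi_rv+o(1)$. The last value of $v$ is $h_i^{k+1}$.*
2. *The label of each decision maximizes $e^{s\omega_r}\ell_r(v)$ over $r\in\{0,\dots,R\}$.*
3. *The sequence $\mathbf h^k$ is bounded. For some $M$, every label in $[R]$ is used by some node in every sufficiently late window of $M$ rounds.*

*Proof.* If $u$ attains the maximum defining $\phi_r(x)$, then $g=e^{-s\omega_r}\nabla_xf_s(x,u)$ is a subgradient of $\phi_r$ at $x$. As $x\to x^*$ we have $u\to u_r$, and so $g\to a_r$. The subgradient inequalities at two points give
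$$
\nu(x')-\nu(x)=\operatorname{proj}_{\mathbb A}(x'-x)+o(\|x'-x\|)\qquad\text{as }x,x'\to x^*. \tag{4}
$$
By Lemma 2, all points of round $k$ tend to $x^*$ and lie within $O(\eta_k)$ of one another. The unprojected steps tend to zero, so the projections onto $\mathbb X$ are eventually inactive. The outer step is then $-D\eta_k\nabla F_i(x^*)+o(\eta_k)$. An inner step is $-\phi_r(w)g/\|g\|^2$ and has length $O(\eta_k)$, so it equals $-\phi_r(w)a_r/\|a_r\|^2+o(\eta_k)$. Now (4) gives claim 1. Claim 2 restates Step 3.

For claim 3, let $S^k=\sum_ih_i^k$. Summing claim 1 over the nodes yields
$$
S^{k+1}=S^k+\sum_{r=1}^R(D\lambda_r-\mu_r^k)a_r+o(1). \tag{5}
$$
Here $\mu_r^k$ is the sum of $\ell_r(v)/\|a_r\|^2$ over the steps with label $r$ in round $k$. It is nonnegative and bounded.

The stopping rule gives $\ell_r(S^k)\le C$ for every $r\in[R]$. Since all $\lambda_r$ are positive and the $a_r$ span $\mathbb A$, this implies $\sum_r\lambda_r\ell_r(S^k)\le C-c\|S^k\|$. Every $v$ of round $k$ equals $S^k/V+O(1)$, so $\mu_r^k>0$ implies $\ell_r(S^k)\ge-C$. Squaring (5) therefore gives, for large $k$,
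$$
\|S^{k+1}\|^2\le\|S^k\|^2-c\|S^k\|+C.
$$
Thus $S^k$ is bounded, and so is $\mathbf h^k$. In a late round without the label $r$, (5) increases the coefficient of $a_r$ in $S^k$ by at least $D\lambda_r/2$. This can happen only boundedly many times in succession. ∎

We now describe the limit system. Fix $N$ and a multiple $M$ of $B$. Let $\Sigma$ be the finite set of schedules for rounds $1,\dots,M$ that use every label and have at most $N$ steps per loop.

For $\sigma\in\Sigma$ and $\mathbf h\in\mathbb A^V$, run the recursion of Lemma 3(1) from $\mathbf h$, without error terms and with the labels prescribed by $\sigma$. Call the result $T_\sigma\mathbf h$. The maps $T_\sigma$ are affine and independent of $s$. By Lemma 1 they have a common Lipschitz constant $\kappa\in(0,1)$.

Each decision in $\sigma$ is taken at a point $v(\mathbf h)$ that is affine in $\mathbf h$. If the decision has label $r$, then each other label $r'\in\{0,\dots,R\}$ defines a *test*
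$$
(\ell,\ell',\delta):=(\ell_r\circ v,\ \ell_{r'}\circ v,\ \omega_r-\omega_{r'}),\qquad\delta\ne0.
$$
We call $(\mathbf h,\sigma)$ *$s$-legal* if $\ell'(\mathbf h)\le e^{s\delta}\ell(\mathbf h)$ for all its tests. It is *tied* if, in addition, some test holds with equality. We use two properties.

- **(L1)** At legal pairs, $\ell(\mathbf h)\ge e^{-s\omega_r}$. This follows by comparison with the label $0$.
- **(L2)** If $(\mathbf h,\sigma)$ and $(\mathbf h,\sigma')$ are legal and $\sigma\ne\sigma'$, then both are tied. This follows by examining the first decision at which they differ.

For $\boldsymbol\sigma\in\Sigma^{\mathbb Z}$, the recursion $\mathbf h_{j+1}=T_{\sigma_j}\mathbf h_j$ has exactly one bounded solution,
$$
\pi_j(\boldsymbol\sigma)=\lim_{t\to\infty}T_{\sigma_{j-1}}\cdots T_{\sigma_{j-t}}0 .
$$
These points are uniformly bounded, and the last $t$ symbols before time $j$ determine $\pi_j$ to within $C\kappa^t$. Let $\Omega_s$ be the set of sequences for which every pair $(\pi_j,\sigma_j)$ is $s$-legal. It is compact and shift invariant, and the set $\{(s,\boldsymbol\sigma):\boldsymbol\sigma\in\Omega_s\}$ is closed. Let $\mathcal E_{N,M}$ be the set of $s$ for which some sequence in $\Omega_s$ has a tied pair.

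**Lemma 4** (Ties are rare). *The set $\mathcal E_{N,M}$ has Hausdorff dimension zero.*

*Proof.* (i) We claim that only countably many $s$ admit a sequence in $\Omega_s$ with ties at infinitely many positive times. In such a sequence, one test $(\ell,\ell',\delta)$ is an equality at times $0<t_1<t_2<\cdots$. Put $U_j=T_{\sigma_{t_j-1}}\cdots T_{\sigma_0}$ and consider the polynomials
$$
Q_j(\mathbf h,b)=\ell'(U_j\mathbf h)-b\,\ell(U_j\mathbf h).
$$
They all vanish at $(\pi_0,e^{s\delta})$. Suppose they all vanish at $(\mathbf h,b)$. Since $U_j\mathbf h-U_j\pi_0\to0$,
$$
(e^{s\delta}-b)\,\ell(U_j\pi_0)=Q_j(\pi_0,b)\to0,
$$
and (L1) forces $b=e^{s\delta}$. By Hilbert's basis theorem, finitely many of the $Q_j$ have the same common zeros as the whole family. Hence $s$ is determined by a finite word, a finite set of times and a test. This proves the claim.

(ii) Let $s_0$ lie outside this countable set. By Poincaré recurrence, every shift-invariant probability measure on $\Omega_{s_0}$ gives mass zero to the sequences tied at time $0$. By (L2), $\sigma_0$ is then almost surely a function of $(\sigma_j)_{j<0}$, so the measure has entropy zero. The variational principle states that the exponential growth rate of the number of words in a subshift is the supremum of the entropies of its invariant measures [17, Chapters 7–8]. Thus $\Omega_{s_0}$ has at most $e^{o(t)}$ words of length $t$.

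(iii) Fix $\varepsilon>0$, and choose $t$ such that $\Omega_{s_0}$ has at most $\kappa^{-\varepsilon t}$ words of length $t$. By closedness and compactness, there is a bounded open interval $I\ni s_0$ such that no $\Omega_s$ with $s\in I$ has any other word of that length. Together these subshifts have at most $\kappa^{-\varepsilon jt}$ words of length $jt$.

For each $s\in I\cap\mathcal E_{N,M}$, choose a sequence tied at time $0$, so that $e^{s\delta}=\ell'(\pi_0)/\ell(\pi_0)$ for some test. If two such parameters have the same test and the same last $jt$ symbols before time $0$, then (L1) shows that they differ by at most $C\kappa^{jt}$. So $I\cap\mathcal E_{N,M}$ is covered by $C\kappa^{-\varepsilon jt}$ sets of diameter $C\kappa^{jt}$ for every $j$, and its dimension is at most $\varepsilon$.

Countably many such intervals cover all parameters outside the countable set in (i). Hence $\dim_H\mathcal E_{N,M}\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

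Let $\mathcal E:=\bigcup_{N,M}\mathcal E_{N,M}$. This countable union also has Hausdorff dimension zero.

**Proposition 5** (The schedule becomes periodic). *If $s\notin\mathcal E$, the schedule of every run is eventually periodic.*

*Proof.* Take $N,M$ from Lemmas 2 and 3, with $M$ a multiple of $B$, and cut the schedule into blocks of $M$ rounds. All late blocks belong to $\Sigma$. Every two-sided limit of shifts of the block sequence belongs to $\Omega_s$. Indeed, along a subsequence the magnified states converge to a bounded solution of the error-free recursion, and Lemma 3(2) passes to the limit. Consequently, for each $t$, every sufficiently late word of $t+1$ blocks is a word of $\Omega_s$.

By (L2), two elements of $\Omega_s$ with the same past have the same symbol at time $0$. By compactness, there is a $t$ for which the last $t$ symbols already determine the next one. The late blocks of the run thus obey a deterministic recursion on the finite set $\Sigma^t$. ∎

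In the next three results we consider a run whose schedule is eventually periodic, and we impose Assumption 3. Take the period $P$ to be a multiple of $M$. Let $\mathcal K=\{k_*,k_*+P,\dots\}$ with $k_*$ large, and put
$$\eta^+:=\eta(1+P\eta^2)^{-1/2},$$
so that $\eta_k^+=\eta_{k+P}$.

An inner step with label $r$ is now the smooth map $w\mapsto w-\phi_r(w)\nabla\phi_r(w)/\|\nabla\phi_r(w)\|^2$. Hence there are maps $\mathcal G_j$, smooth near $(\mathbf x^*,0)$ where $\mathbf x^*=\mathbf 1\otimes x^*$, such that
$$
\mathbf x^{k+j}=\mathcal G_j(\mathbf x^k,\eta_k)\quad(k\in\mathcal K,\ 0\le j\le P),\qquad\mathcal G_j(\mathbf x^*,0)=\mathbf x^*.
$$
In the analytic case, these maps and those constructed below are analytic.

We shall use the following implication for nonnegative sequences on $\mathcal K$:
$$
e_{k+P}\le(1-c\eta_k)e_k+C\eta_k^{m+1}\quad\Longrightarrow\quad e_k=O(\eta_k^m). \tag{6}
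$$
To see it, note that $\eta_k/\eta_{k+P}=1+O(\eta_k^2)$. So $e_k'=e_k/\eta_k^m$ eventually satisfies $e'_{k+P}\le(1-c\eta_k/2)e'_k+2C\eta_k$, and is bounded.

**Lemma 6** (Normal form over one period). *There is a chart $\chi$ with $\chi(0)=\mathbf x^*$ such that $\mathbf x^k=\chi(\eta_kZ^k)$ for $k\in\mathcal K$, where $Z^k$ is bounded. For a splitting $Z=(Z_1,Z_2)$ and $\mathcal D_\eta=\operatorname{diag}(\eta I,I)$,*
$$
Z^{k+P}=Z^k+\mathcal D_{\eta_k}\Psi(Z^k,\eta_k).
$$
*The map $\Psi$ is smooth on each bounded set of $Z$ for small $|\eta|$, and $\Psi(\cdot,0)$ has a zero $Z_*$ with invertible Jacobian. For each ball there is a norm in which $Z\mapsto Z+\mathcal D_\eta\Psi(Z,\eta)$ is $(1-c\eta)$-Lipschitz on that ball for all small $\eta>0$.*

*Proof.* Near $x^*$, the set $\mathcal M=\{\phi_1=\dots=\phi_R=0\}$ is a manifold. Parametrize $\mathbf 1\otimes\mathcal M$ by $\gamma(\alpha)$, with $\gamma(0)=\mathbf x^*$ and $\gamma'(0)$ an isometry. Put $\chi(\alpha,\beta)=\gamma(\alpha)+E(\alpha)\beta$, where the columns of $E(\alpha)$ form an orthonormal frame of the normal space. If $R=n$, the variable $\alpha$ is absent.

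At $\eta=0$, each step composing $\mathcal G_P$ fixes every point $\gamma(\alpha)=\mathbf 1\otimes x$. Its derivative there is the identity, an averaging matrix, or the orthogonal projection of one component onto $\nabla\phi_r(x)^\perp$. These maps and their transposes fix the tangent space of $\mathbf 1\otimes\mathcal M$ pointwise. If $\Pi$ is the orthogonal projection onto that tangent space, the chain rule gives
$$
\Pi\,\partial_{\mathbf x}\mathcal G_P=\Pi,\qquad\Pi\,\partial_\eta\mathcal G_P=-PD\,\Pi\,(\nabla F_i(x))_{i\in[V]}\qquad\text{at }(\gamma(\alpha),0).
$$
Taylor expansion in $(\beta,\eta)$ therefore puts $\mathcal G_P$ in the form
$$
\begin{aligned}
\alpha^+&=\alpha-\eta H\alpha+O(|\eta|\|\alpha\|^2)+O(\|\beta\|^2+\eta^2),\\
\beta^+&=\Lambda\beta+\eta b_0+O\big((\|\beta\|+|\eta|)(\|\alpha\|+\|\beta\|+|\eta|)\big).
\end{aligned} \tag{7}
$$
Here $H$ is $PD$ times the Hessian of $F|_{\mathcal M}$ in the coordinate $\alpha$, which is positive definite by Assumption 3. Every label occurs in a period, so $\|\Lambda\|<1$ by Lemma 1.

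Along the run $(\alpha,\beta)\to0$. The second line of (7) gives $\beta=O(\eta_k)$. The first line and (6) then give $\alpha=O(\eta_k)$. So $Z=(\alpha,\beta)/\eta$ is bounded.

Substitute $(\alpha,\beta)=\eta Z$ in (7) and divide by $\eta^+$. This gives the stated recursion, with
$$
\Psi(Z,0)=\big(-HZ_1+Q(Z_2),\ (\Lambda-I)Z_2+b_0\big)
$$
for a polynomial $Q$ of degree at most two. The divisions by $\eta$ preserve regularity because the numerators vanish to the required order at $\eta=0$. The displayed map has a unique zero, and its Jacobian is block triangular and invertible.

On a ball, the Jacobian of $Z+\mathcal D_\eta\Psi$ is
$$
\begin{pmatrix}I-\eta H+O(\eta^2)&O(\eta)\\O(\eta)&\Lambda+O(\eta)\end{pmatrix}.
$$
For a sufficiently small fixed $\theta>0$, its operator norm with respect to $\|Z_1\|+\theta\|Z_2\|$ is at most $1-c\eta$ for small $\eta>0$. ∎

Call a family of polynomials $\xi_k:\mathbb C\to\mathbb C^{nV}$ *admissible for $(K,q)$* if
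$$
\deg\xi_k\le q,\qquad\xi_{k+P}=\xi_k,\qquad\xi_k(0)=0,\qquad\|\xi_k(\eta)\|\le1\ \text{ for }|\eta|\le2/\sqrt K.
$$
Its *residual* is $\max_{K/2\le k\le K}\|\mathbf x^k-\mathbf x^*-\xi_k(\eta_k)\|$.

**Proposition 7** (Polynomial approximation of the iterates). *For fixed $q$ and large $K$, there is an admissible family with residual $O(K^{-(q+1)/2})$. In the analytic case, for all large $K$ and every $q\geq1$, there is one with residual at most $e^{-6q}+Ce^{-c\sqrt K}$, where $c,C$ do not depend on $q$.*

*Proof.* For a curve $Y(\eta)$ near $Z_*$, define
$$
\mathcal LY(\eta)=\mathcal D_\eta^{-1}\big(Y(\eta^+)-Y(\eta)\big),\qquad d_Y(\eta)=\Psi(Y(\eta),\eta)-\mathcal LY(\eta).
$$
Apply Lemma 6 to a ball containing all $Z^k$ and a neighborhood of $Z_*$. In the resulting norm, the distance $e_k$ between $Z^k$ and $Y(\eta_k)$ satisfies, for large $k$,
$$
e_{k+P}\le(1-c\eta_k)e_k+C\|d_Y(\eta_k)\|. \tag{8}
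$$
For $0\le j<P$, put
$$X_j(\eta)=\mathcal G_j\big(\chi(\eta^-Y(\eta^-)),\eta^-\big)-\mathbf x^*,\qquad \eta^-=\eta(1-j\eta^2)^{-1/2}.$$
Then $X_j(0)=0$ and
$$
\|\mathbf x^{k+j}-\mathbf x^*-X_j(\eta_{k+j})\|\le Ce_k\qquad(k\in\mathcal K). \tag{9}
$$
We take $\xi_{k+j}$ to be the Taylor polynomial of $X_j$ of degree $q$. It remains to choose $Y$.

The implicit function theorem gives a map $\Gamma$ near $(0,0)$ with $\Gamma(0,0)=Z_*$ and $\Psi(\Gamma(y,\eta),\eta)=y$. Define
$$
Y_0\equiv Z_*,\qquad Y_{m+1}(\eta)=\Gamma(\mathcal LY_m(\eta),\eta).
$$
Then $d_{Y_{m+1}}=\mathcal L(Y_m-Y_{m+1})$.

*Smooth case.* Since $\eta^+-\eta=O(\eta^3)$, the operator $\mathcal L$ maps a smooth germ that is $O(\eta^m)$ to one that is $O(\eta^{m+1})$. By induction, $Y_{m+1}-Y_m$ and $d_{Y_m}$ are $O(\eta^{m+1})$. Choose $Y=Y_{q+1}$. By (6) and (8), $e_k=O(\eta_k^{q+1})$. Taylor's theorem and (9) give the residual, and the family is admissible for large $K$.

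*Analytic case.* Extend $\Gamma$ holomorphically, and let $C_\Gamma\ge1$ be a Lipschitz constant for it near $(0,0)$. For small $\rho>0$, put $\tau=16PC_\Gamma\rho^2$. Let $\|\cdot\|_m$ be the supremum norm on the complex disc $|\eta|<2\rho-m\tau$.

On these discs $|\eta^+-\eta|\le P|\eta|^3\le\tau/2$. Cauchy's estimate gives
$$
\|\mathcal LY\|_{m+1}\le P(2\rho)^2\,\frac2\tau\,\|Y\|_m=\frac{\|Y\|_m}{2C_\Gamma}.
$$
The operator $\mathcal L$ annihilates constants, and $\|Y_1-Y_0\|_0\le2C_\Gamma\rho$. Induction therefore gives, as long as $(m+1)\tau\le\rho$,
$$
\|Y_{m+1}-Y_m\|_m\le2^{1-m}C_\Gamma\rho,\qquad\|Y_{m+1}-Z_*\|_m\le4C_\Gamma\rho,\qquad\|\mathcal LY_{m+1}\|_{m+1}\le2\rho.
$$
The last bound keeps the next iterate in the domain of $\Gamma$. Stop at $m+1=\lfloor\rho/\tau\rfloor$ and let $Y=Y_{m+1}$. This curve is holomorphic on $|\eta|<\rho$ and real for real $\eta$. On that disc it is within $O(\rho)$ of $Z_*$ and satisfies $\|d_Y\|\le Ce^{-c/\rho}$.

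Now choose $\rho=4e^6/\sqrt K$. Then (8) applies for $k\ge K/4$, with $e_k$ bounded uniformly in $K$. Iterating it gives
$$
e_k\le Ce^{-c\sqrt K}+CKe^{-c/\rho}\le Ce^{-c\sqrt K}\qquad(k\in\mathcal K,\ K/2-P\le k\le K).
$$
For large $K$, each $X_j$ is holomorphic and bounded by $1$ on $|\eta|\le\rho/2$. Its Taylor term of degree $t\ge1$ is thus at most $e^{-6t}$ on $|\eta|\le2/\sqrt K$. So the family is admissible, and the truncation error is at most $e^{-6q}$. Together with (9), this gives the residual. ∎

**Lemma 8** (Effect of the read-out). *The weights in (2) sum to one, and their absolute values sum to at most $e^{5q}$. If an admissible family has residual $\varepsilon$ and $K$ is large in terms of $P$, then*
$$
\|\tilde x_i^{K,q}-x^*\|\le e^{5q}\big(\varepsilon+Pe^{-c\sqrt K}\big),
$$
*where $c>0$ depends only on $P$.*

*Proof.* The numbers $L_m(j)$ are the values at $0$ of the Lagrange basis polynomials for the nodes $\eta_{k_m-j}$. In particular, they sum to one.

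For complex $|j|\le K/4$, the number $k_m-j$ has positive real part and modulus between $K/2$ and $5K/4$. Also $|k_m-k_{m'}|\ge|m-m'|K/(8q)$. Rationalizing the denominators shows that $L_m$ is holomorphic on this disc, with
$$
\sum_m|L_m(j)|\le\sum_m\frac{(20q)^q}{m!\,(q-m)!}=\frac{(40q)^q}{q!}\le e^{5q}.
$$
The residual therefore contributes at most $e^{5q}\varepsilon$.

Write $\xi_k=\sum_{\zeta^P=1}\zeta^k\hat\xi_\zeta$. Each $\hat\xi_\zeta$ has degree at most $q$, vanishes at $0$, and is bounded by $1$ on $|\eta|\le2/\sqrt K$. The inner sum in (2) annihilates the term with $\zeta=1$. A term with $\zeta\ne1$ contributes
$$
2^{-J}\sum_{j=0}^J\binom Jj\zeta^{-j}\varphi(j)=\Big(\frac{1+\zeta^{-1}}2+\frac{\zeta^{-1}}2\Delta\Big)^J\varphi(0),
$$
where $\Delta$ is the forward difference and
$$
\varphi(j)=\sum_mL_m(j)\,\zeta^{k_m}\,\hat\xi_\zeta\big((k_m-j)^{-1/2}\big).
$$
The function $\varphi$ is holomorphic and bounded by $e^{5q}$ on $|j|\le K/4$. Since $J\le K/8$, Cauchy's estimate gives, for $t\le J$,
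$$
\|\Delta^t\varphi(0)\|\le\max_{[0,J]}\|\varphi^{(t)}\|\le e^{5q}\,t!\,(8/K)^t\le e^{5q}(8J/K)^t.
$$
By the binomial theorem, the contribution is at most $e^{5q}(\cos(\pi/P)+4J/K)^J$. For large $K$ this is at most $e^{5q}e^{-c\sqrt K}$. ∎

We can now state the main result.

**Theorem 9** (Accuracy of Algorithm 1). *Let Assumptions 1 and 2 hold. There is a set $\mathcal E\subset\mathbb R$ of Hausdorff dimension zero such that, for every $s\notin\mathcal E$, every run and every node $i$, the following hold.*

**(a)** *The schedule is eventually periodic.*

**(b)** *Under Assumption 3, $\|\tilde x_i^{K,q}-x^*\|=O(K^{-(q+1)/2})$ for every fixed $q\ge1$.*

**(c)** *In the analytic case there are $c,C>0$ such that, for all large $K$,*
$$
\|\tilde x_i^{K,q}-x^*\|\le Ce^{-q}\qquad\text{for all }1\le q\le c\sqrt K.
$$

*The objective error and the constraint violation obey the same bounds. Parts (b) and (c) also hold for $s\in\mathcal E$ on every run that satisfies (a).*

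*Proof.* Part (a) is Proposition 5. Given (a), part (b) follows from Proposition 7 and Lemma 8. In the analytic case the same two results bound the error by $e^{-q}+Ce^{5q-c'\sqrt K}$ for some $c'\in(0,1)$. This is at most $(1+C)e^{-q}$ when $q\le c'\sqrt K/6$, which proves (c).

The read-out lies in $\mathbb X$ once its error is smaller than the distance from $x^*$ to the boundary. The remaining claims follow because $F$ and $\max_uf(\cdot,u)$ are Lipschitz on $\mathbb X$. ∎

Taking $q=\lfloor c\sqrt K\rfloor$ gives error $O(e^{-c\sqrt K})$. The choice $q=\lfloor\sqrt K/\log K\rfloor$ needs no knowledge of the instance and gives $O(e^{-\sqrt K/\log K})$.

The sum of the absolute weights measures how much a read-out can amplify errors in the iterates. Ours is $e^{O(\sqrt K)}$, and within this class the exponent in Theorem 9 is optimal.

**Proposition 10** (Optimality of the exponent). *Let real weights satisfy $\sum_{k\le K}w_k^K=1$ and $\sum_{k\le K}|w_k^K|\le e^{C_0\sqrt K}$. There are an analytic instance satisfying Assumptions 1–3, an initial point and a constant $C$ such that, for every $s$,*
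$$
\Big\|\sum_{k\le K}w_k^Kx^k-x^*\Big\|\ge e^{-C\sqrt K}\qquad\text{for infinitely many }K.
$$

*Proof.* Take one node, $\mathbb X=[-1,1]^2$, the single constraint $x_{(1)}\le0$, and $F(x)=-x_{(1)}+\mu x_{(2)}^2/(2D)$ with $\mu\in[\frac14,\frac12]$. Then $x^*=0$. Starting from $(0,1)$, the second coordinate of the combination is
$$
\psi_K(\mu)=\sum_{k\le K}w_k^K\prod_{j<k}(1-\mu\eta_j).
$$
We have $\psi_K(0)=1$, and $|\psi_K|\le M_K:=e^{(C_0+2)\sqrt K}$ on the closed complex unit disc.

Let $\varpi$ be the harmonic measure at $0$ of the disc slit along $[\frac14,\frac12]$. The function $\log(M_K/|\psi_K|)$ is nonnegative and superharmonic, so its $\varpi$-integral is at most $\log M_K$. The slit has positive harmonic measure. By Fatou's lemma, some $\mu$ on the slit satisfies $\liminf_KK^{-1/2}\log(M_K/|\psi_K(\mu)|)<\infty$. ∎

## 4. Illustrative examples

### 4.1. The ten-node benchmark

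The first example in [1] has $\mathbb X=[-5,5]^2$ and the constraints
$$
d\,x_{(1)}^2+e\,x_{(2)}\le4\qquad\text{for all }(d,e)\in[0.5,2.5]\times[1,3].
$$
Up to constants, its objectives are $F_i(x)=0.1\|x-\theta_i\|^2+|x_{(1)}+x_{(2)}-4|$ for ten listed centers $\theta_i$. The optimizer reported there is $x^*\approx(0.539,1.091)$.

The only active index is $(2.5,3)$, with $a_1\approx(2.695,3)$ and $\lambda_1\approx2.94$. The kink of $F_i$ avoids $x^*$, and $\nabla^2F(x^*)=2I$. So we are in the analytic case.

No rescaling is needed here. Substituting the centers gives $\ell_1(p_i)>40$ for every $i$, the smallest value being about $40.9$ at $\theta_{10}=(1,-4)$. At $s=0$, Lemma 3 gives
$$
\min_i\ell_1(h_i^{k+1})\ge\min\Big\{0,\ \min_i\ell_1(h_i^k)+40\Big\}-o(1).
$$
Every late inner loop therefore starts with $\ell_1(v)>39$, and has $\ell_1(v)=o(1)$ after one step. Eventually each node takes exactly one inner step per round. Thus Theorem 9(c) holds with the stepsizes and tolerances of [1], on every network satisfying Assumption 1.

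### 4.2. Two nodes and one linear constraint

This example shows that signed weights are needed, and that the exceptional set in Theorem 9(a) can be uncountable. Take
$$
\mathbb X=[-\tfrac12,\tfrac12],\quad F_1=-2x,\quad F_2=0,\quad f=x,\quad W_{ij}=\tfrac12,\quad\omega\equiv1,
$$
and write $e^{-s}=b+2$ with $b\in[2,3]$. Then $x^*=0$ and $(p_1,p_2)=(2,0)$.

In the limit system, let $y=(h_1+h_2)/2$. It moves to $y+1$ if $y\le b$, to $y/2$ if $b\le y\le b+2$, and to $0$ if $y\ge b+2$. On an orbit coded by $\Omega_s$ we therefore have $y\le b+1$, so node 2 never takes an inner step. Node 1 takes one in every block, so $y\ge b/2$. The orbit stays in $[b/2,b+1]$ and obeys
$$
y^+=y+1\ \text{ if }y\le b,\qquad y^+=y/2\ \text{ if }y\ge b, \tag{10}
$$
with either choice allowed at $y=b$.

*Averaging cannot beat $K^{-1/2}$.* On these orbits $h_2^+=y\ge1$, so every run has $\liminf\sqrt k\,x_2^k\ge1$. Any convex combination of node 2's iterates from the second half of the run violates $x\le0$ by at least $(1-o(1))K^{-1/2}$. This includes the output of [1].

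*Aperiodic schedules occur.* Call the second branch of (10) a reset, and let $\lambda=b/2+1$. Lift an orbit to $y+\lambda N$, where $N$ counts its resets. One step sends this lift to $g(y)+\lambda N$, where $g(y)=y+1$ for $y\le b$ and $g(y)=y/2+\lambda$ for $y\ge b$.

The function $g$ is continuous and strictly increasing, and $g(b+1)-g(b/2)<\lambda$. Strict order between lifts is therefore preserved, and a strictly smaller lift cannot have a larger counter. Starting one counter at $0$ and another at $2$ shows that two orbit segments of equal length have reset counts differing by at most $2$.

Cutting long orbits into segments, we find a common reset frequency $\varrho(b)$ with $|N-t\varrho(b)|\le2$ on every segment of length $t$. Limits of segments are segments for the limiting value of $b$, so $\varrho$ is continuous. The cycles $1\to2\to1$ and $2\to3\to4\to2$ give $\varrho(2)=\frac12$ and $\varrho(3)=\frac13$.

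Hence $\varrho(b)$ is irrational for uncountably many $b$. For these values no run has an eventually periodic schedule, since such a schedule would yield an orbit of (10) with rational frequency.

## 5. Conclusion

On nondegenerate problems over periodic networks, the rate $K^{-1/2}$ of distributed alternating gradient descent generically comes from its final averaging step. For analytic data, the same iterates determine the optimizer to accuracy $e^{-c\sqrt K}$ through an explicit linear formula that each node evaluates alone.

The analysis assumes exact arithmetic and exact constraint maximization. It gives no bound on the period or on the time at which periodicity begins. We leave open whether fast recovery remains possible at exceptional normalizations, with infinitely many active indices, or over aperiodic networks.
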